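# Harmonic Mirrored Min-of-$K$ Training Recovers the Data in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored min-of-$K$ (MMoK) training pulls the closest of $K$ candidates toward a data point and pushes the closest candidate away from an extra model sample. It makes the data distribution a stationary point of training. However, uniqueness of this stationary point has been established only for equidistant point modes, and convergence has been left open. In this paper, we obtain both properties in every dimension $d\ge2$ and for every $K\ge2$. We keep the selection rule and score the selected distance with the Coulomb potential, a variant we call **harmonic MMoK**. For an arbitrary data distribution, we prove that no other density is stationary. For bounded densities on a ball, natural-gradient training converges globally, with a bound that does not grow with $K$. Stochastic gradient descent converges globally for mixture weights and locally for regular generators. The proofs rest on two observations. Closest-candidate selection acts as one step of the walk on spheres, and the progress of training is the energy of a damped wave. The exponent $2-d$ is optimal up to an additive one: for $K\ge3$, every distance power $r\ge3-d$ can make the data distribution repel training.

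## 1. Introduction

Min-of-$K$ (MoK) training draws $K$ outputs from a model and updates only the one nearest to the target. It is a standard way to obtain diverse predictions [7, 9], but its optimum is generally not the data distribution [2, 16]. Zhang et al. [20] proposed MMoK to correct this bias. MMoK subtracts a second MoK loss whose target is a detached model sample, so the two expected gradients cancel when the model is correct.

However, cancellation at the correct model does not imply that training finds it. Other stationary points may exist, and the correct one may be unstable. Zhang et al. rule out other stationary points when both distributions live on the same finite set of equidistant points, and they list convergence as an open problem. The obstacle in Euclidean space is the selection itself. A target acts on a candidate only if no other candidate is closer. The resulting interaction is neither symmetric nor translation invariant, and it changes with the model. The usual arguments for kernel discrepancies therefore do not apply.

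In this paper, we first show that the obstacle is real. For $d\ge2$ and $K\ge3$, both the Euclidean distance and its square can drive training away from the data. We then show that one change removes it. Harmonic MMoK selects the same two candidates as MMoK, but scores a distance $t$ by $\log t$ in the plane and by $-t^{2-d}/(d-2)$ in higher dimensions. With this cost, the interaction is positive definite *for every placement of the competing candidates*. The reason is that the distance to the nearest competitor is 1-Lipschitz, so the energy flux of a unit-speed wave through its graph is nonnegative.

The paper makes three contributions:

- We prove that harmonic MMoK has no spurious stationary density, for every $d\ge2$, every $K\ge2$ and every data distribution (Thm. 1).
- We prove an energy inequality for closest-candidate selection (Thm. 2) and derive global and local convergence from it (Thms. 3 and 4).
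- We show that the inequality fails for $K\ge3$ once the exponent is raised by one or more (Prop. 1).

## 2. Related work

**Min-of-$K$ training and its correction.** Thiede and Brahma [16] analyze the MoK bias at large $K$, and Bennett [2] solves the discrete problem at every $K$. The closest work is [20], to which the mirror term and stationarity at the data distribution are due. In their uniqueness theorem every miss has the same cost, so the geometry of the outputs plays no role.

**Coulomb losses and attraction–repulsion training.** At $K=1$, harmonic MMoK has the gradient of the Coulomb discrepancy, whose use in generative modeling goes back to Coulomb GANs [17]. Its Wasserstein flow is studied in [3, 4]. Boufadène and Vialard [3] show that its critical points agree with the target in the interior of their support. Rosenzweig, Slepčev and Wang [15] prove rigidity of absolutely continuous critical points for energy kernels. Like these works, we take the Laplacian of the potential. Identifiability has also been studied for drifting models [5, 11]. All of these results concern fixed pairwise kernels, possibly normalized, with no selection among candidates.

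**Tools from probability and analysis.** The walk on spheres is due to Muller [13], and Veech [18] used related walks to prove converses of the mean value theorem. We use a locality theorem of Ambrosio, Ponce and Rodiac [1]. The Euler–Poisson–Darboux equation and the energy method are classical [6, §2.4]. Our convergence proofs follow known Lyapunov arguments from game dynamics [10, 12] and stochastic approximation [14, 19]. The new part is that closest-candidate selection satisfies the inequality these arguments need.

## 3. Analysis of the MMoK training

### 3.1 Preliminaries

**MMoK training.** Throughout, $d\ge2$ and $K\ge2$. Let $p^*$ be the data distribution on $\mathbb R^d$ and $q$ the generated distribution. A step draws $x\sim p^*$ and $\hat y_1,\dots,\hat y_K,\tilde y\sim q$ independently, detaches $\tilde y$, and uses

$$
\mathcal L=\min_i\phi(|\hat y_i-x|)-\min_i\phi(|\hat y_i-\tilde y|), \tag{1}
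$$

where $\phi$ is an increasing cost. The *power cost* is $\phi_r(t)=t^r/r$, with $\phi_0=\log$. Up to scale, $r=1$ and $r=2$ are the usual choices.

We write $B(x,t)$ for a closed ball and $\sigma_d$ for the area of the unit sphere, and we identify a measure with its density. All results except Thm. 1 use the following setting.

**Assumption 1 (Bounded densities).** Both $p^*$ and $q$ have bounded densities supported in a ball $\Omega$ of diameter $\Lambda$.

**The potential seen by one candidate.** Call $\hat y_2,\dots,\hat y_K$ the *rivals* of the first candidate, and set

$$
R(z)=\min_{i\ge2}|z-\hat y_i|,\qquad w_q(z,t)=\Pr[R(z)>t]=\bigl(1-q(B(z,t))\bigr)^{K-1}.
$$

Since $\min(a,b)=b-(b-a)_+$, the expected loss given $\hat y_1=y$ is a constant plus $V_q(y)$, where

$$
\begin{aligned}
V_q(y)&=\int k_q(z,y)\,(q-p^*)(dz),\\
k_q(z,y)&=\mathbb E\bigl(\phi(R(z))-\phi(|z-y|)\bigr)_+=\int_{|z-y|}^\infty\phi'(t)\,w_q(z,t)\,dt.
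\end{aligned}\tag{2}
$$

The expected gradient received by a candidate at $y$ is

$$
G_q(y)=\int\phi'(|y-z|)\frac{y-z}{|y-z|}\,w_q(z,|y-z|)\,(p^*-q)(dz), \tag{3}
$$

which equals $\nabla V_q(y)$ under Assumption 1.

With the law of $\tilde y$ held fixed, $\mathbb E\mathcal L$ is symmetric and multilinear in the laws of the candidates. The expected MMoK gradient of a model $q_\theta$ is therefore

$$
K\int V_{q_\theta}(y)\,\nabla_\theta q_\theta(y)\,dy. \tag{4}
$$

**The selection form.** For any probability measure $q$ on $\Omega$, define

$$
\mathcal E_q(\mu,\nu)=\iint k_q(z,y)\,\mu(z)\,\nu(y)\,dz\,dy .
$$

For $z\in\Omega$ we have $R(z)\le\Lambda$, so

$$
0\le k_q(z,y)\le\kappa(z-y):=\bigl(\phi(\Lambda)-\phi(|z-y|)\bigr)_+ . \tag{5}
$$

For every cost in this paper, $A=\|\kappa\|_1$ is finite. Hence $|\mathcal E_q(\mu,\nu)|\le A\|\mu\|_2\|\nu\|_2$ on $L^2(\Omega)$.

By (4), moving the candidate law from $q$ toward $p^*$ lowers the loss at rate $K\,\mathcal E_q(q-p^*,q-p^*)$. The sign of this quantity tells us whether training favors the correct direction.

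### 3.2 Limitations of the usual distances

With one candidate and $r=1$, the sign is always favorable, because the energy score is strictly proper [8]. Selection can reverse it.

**Proposition 1 (The data distribution can repel training).** *Let $K\ge3$ and $\phi=\phi_r$ with $r\ge3-d$. There are a density $p^*$ and a model $q_\theta=p^*+\theta\mu$, satisfying Assumption 1 for small $\theta\in\mathbb R$, whose expected MMoK gradient is $-c\,\theta+o(\theta)$ with $c>0$.*

*Proof sketch.* The function $R$ has a ridge between two rivals. The ridge couples a rapid oscillation to a smooth perturbation, and for $r\ge3-d$ this coupling outweighs the self-interaction of the oscillation. The details are in App. A.1. ∎

This covers $r=1$ and $r=2$ for all $d\ge2$, and every positive power for $d\ge3$.

## 4. Harmonic MMoK training

**Motivation.** For fixed rivals, the kernel in (2) is a radial function of $y$ supported on the ball $B(z,R(z))$. If $\phi$ is the fundamental solution of the Laplacian, this function is the Green's function of that ball. Its Laplacian is then a point mass at the center, balanced by a uniform mass on the sphere. This structure is the same whatever the rivals do.

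**Construction.** Harmonic MMoK is (1) with

$$
\boxed{\ \phi=\phi_{2-d},\qquad \phi'(t)=t^{1-d}.\ } \tag{6}
$$

> **Algorithm 1. A harmonic MMoK update.**
> 1. Draw $\hat y_{1:K}\sim q$ and a detached $\tilde y\sim q$.
> 2. Set $t=\min_i|\hat y_i-x|$ and $\tilde t=\min_i|\hat y_i-\tilde y|$.
> 3. Take a gradient step on $\phi(t)-\phi(\tilde t)$.

The same two candidates receive gradients as in MMoK with $r=1$, and in the same directions. Only the magnitudes change, by the factors $t^{1-d}$ and $\tilde t^{\,1-d}$.

We also consider the *clipped cost* $\phi^\epsilon$, which equals $\phi$ on $[\epsilon,\infty)$ and has slope $\epsilon^{1-d}$ on $[0,\epsilon]$. We set $\phi^0=\phi$. For $\epsilon>0$, the function $\phi^\epsilon(|u-v|)-\phi^\epsilon(0)$ is a Lipschitz metric. Clipping is used only in Thm. 4.

**Theoretical guarantee.** We call a density $q$ *stationary* if $G_q=0$ at $q$-almost every point. This says that the expected gradient vanishes for a generator that can move its samples freely. For the cost (6), the integral (3) converges absolutely almost everywhere for any two probability measures.

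**Theorem 1 (No spurious stationary density).** *Let $p^*$ be any probability measure on $\mathbb R^d$ and $q$ any probability density. Then $q$ is stationary for harmonic MMoK if and only if $q=p^*$.*

*Proof sketch.* Let $P$ move $z$ to a uniform point at distance $R(z)$ from it, and let $\mu=q-p^*$. Then $-\operatorname{div}G_q=\sigma_d(\mu-\mu P)$. Stationarity forces the excess mass $\mu^+$ to be invariant under $P$. This walk has no invariant probability measure, so $\mu^+=0$. The details are in App. A.2. ∎

The theorem assumes nothing about moments, smoothness or supports. In particular, a density that misses a mode is never stationary.

The next result shows that the loss always favors the direction toward the data. Given a density bound $L$, define the length $\tau$ by $L\,|B(0,\tau)|=1/K$, and define the $H^{-1}$ norm

$$
\|\mu\|_\tau^2=(2\pi)^{-d}\int\frac{|\hat\mu(\xi)|^2}{\tau^{-2}+|\xi|^2}\,d\xi .
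$$

**Theorem 2 (Energy inequality).** *For the cost (6), every probability measure $q$ on $\Omega$ and every $\mu\in L^2(\Omega)$,*

$$
\mathcal E_q(\mu,\mu)\ \ge\ \frac{d-1}{\sigma_d}\int_{\mathbb R^d}\int_0^\infty w_q(x,t)\,\frac{\mu(B(x,t))^2}{t^{2d-1}}\,dt\,dx. \tag{7}
$$

*If $q$ has a density bounded by $L$, then*

$$
\mathcal E_q(\mu,\mu)\ge c_d\,\|\mu\|_\tau^2,\qquad c_d=\frac{(d-1)\sigma_d}{8e\,d^2}. \tag{8}
$$

*Proof sketch.* Treat the radius of the Green's ball as time. The Green's potential of $\mu$ at the center then solves a damped wave equation with source $\mu$. For fixed rivals, the quadratic form is the work done by the source below the surface $t=R(x)$. This work is the dissipated energy plus the flux through the surface, and the flux is nonnegative because $|\nabla R|\le1$. The details are in App. A.3. ∎

Thm. 2 also gives uniqueness in any convex class of bounded densities on $\Omega$ that contains $p^*$. First-order stationarity in such a class implies $\int V_q\,(p^*-q)\ge0$, and (8) then gives $q=p^*$.

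We now turn to convergence. Natural-gradient (Fisher–Rao) descent with the gradient (4), over all densities, is the flow

$$
\partial_sq_s=-K\,q_s\Bigl(V_{q_s}-\int V_{q_s}q_s\Bigr). \tag{9}
$$

**Theorem 3 (Global convergence).** *Let $p^*$ and $q_0$ satisfy Assumption 1, with $p^*\le L$ and $\mathrm{KL}(p^*\|q_0)<\infty$. For the cost (6), the flow (9) has a unique solution in bounded densities for all $s\ge0$. Along it, $\mathrm{KL}(p^*\|q_s)$ is nonincreasing, the Wasserstein distance $W_1(q_s,p^*)$ tends to $0$, and*

$$
\int_0^\infty W_1(q_s,p^*)^4\,ds\ \le\ C_{d,\Lambda}\,L^{2/d}\,K^{2/d-1}\,\mathrm{KL}(p^*\|q_0).
$$

*Proof sketch.* The relative entropy decreases at rate $K\mathcal E_q(q-p^*,q-p^*)$. We keep only the balls in (7) where the model has too little mass. There the weight $w_q$ is controlled by $p^*$ alone. The details are in App. A.4. ∎

By convexity, the average of $q_s$ over $[0,S]$ is within $O(S^{-1/4})$ of $p^*$ in $W_1$, uniformly in $K$.

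The last result concerns training from samples. We consider

$$
\theta_{n+1}=\Pi_\Theta(\theta_n-\eta_n\hat g_n),
$$

where $\Pi_\Theta$ is Euclidean projection and each $\hat g_n$ uses fresh draws.

**Assumption 2 (Regular model).** Every $q_\theta$ is a density on $\Omega$ bounded by $L$, and $q_{\theta^*}=p^*$ for some $\theta^*\in\Theta$. In addition, one of the following holds.

- *Mixture.* $\Theta$ is the simplex and $q_\theta=\sum_j\theta_j\nu_j$, with linearly independent densities $\nu_j$. Coordinate $j$ of $\hat g$ is $K\mathcal L$, evaluated with the first candidate drawn from $\nu_j$.
- *Generator.* $\Theta=\mathbb R^m$ and $q_\theta$ is the law of $g_\theta(u)$ for noise $u$. The map $\theta\mapsto g_\theta(u)$ is $C^1$ with uniformly bounded Jacobian. The map $\theta\mapsto q_\theta\in L^2$ is $C^1$, with linearly independent partial derivatives at $\theta^*$. The update is $\hat g=\nabla_\theta\mathcal L$.

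**Theorem 4 (Convergence of stochastic gradient descent).** *Suppose Assumption 2 holds, and fix $1<\beta<d/(d-1)$. There are $\epsilon_0>0$ and $C<\infty$ with the following property. Use any cost $\phi^\epsilon$ with $0\le\epsilon\le\epsilon_0$, and positive step sizes with $\sum\eta_n=\infty$ and $\sum\eta_n^\beta<\infty$.*

1. *For a mixture, $\theta_n\to\theta^*$ almost surely from every initialization.*
2. *For a generator, $\theta_n\to\theta^*$ with probability at least $1-C\bigl(|\theta_0-\theta^*|^\beta+\sum_n\eta_n^\beta\bigr)$.*

*Proof sketch.* By (8), the expected gradient has positive inner product with $\theta-\theta^*$. The noise has a finite moment of order $\beta$, so $|\theta-\theta^*|^\beta$ is a stochastic Lyapunov function. The details are in App. A.5. ∎

Small clipping thus gives bounded gradients and leaves the limit exact. Prop. 1 shows that the cost matters: its model is a two-component mixture, on which the usual distances are unstable.

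## 5. Conclusion

We have shown that closest-candidate training can learn the data distribution exactly in every dimension $d\ge2$ and at every $K\ge2$. The mirror term of [20] makes the data distribution stationary. The harmonic cost excludes every other stationary density and yields convergence. App. B describes what remains open.

## A. Proofs and derivations

### A.1 Details about Prop. 1

**Proposition 1 (restated).** *For $K\ge3$ and $r\ge3-d$, some model $q_\theta=p^*+\theta\mu$ has expected gradient $-c\theta+o(\theta)$ with $c>0$.*

*Proof.* Step 1 computes the kernel for a two-point law. Step 2 finds a negative direction, and Step 3 passes to densities.

**Step 1 (A two-point law).** Let $e_1$ be the first coordinate vector. Set

$$
\Omega=B(0,4),\qquad q^\circ=\tfrac12(\delta_{e_1}+\delta_{-e_1}),\qquad \mathcal E=\mathcal E_{q^\circ},\qquad k=k_{q^\circ}.
$$

Let $U$ and $U'$ be the open balls of radius $1/10$ about $0$ and $3e_1$. Put $a=2^{1-K}$ and $\phi_\pm(z)=\phi(|z\pm e_1|)$. Then

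$$
\Psi(z):=\mathbb E\,\phi(R(z))=a(\phi_++\phi_-)(z)+(1-2a)\min(\phi_+,\phi_-)(z).
$$

Since $K\ge3$, we have $1-2a>0$. So $\partial_1\Psi$ is piecewise smooth on $U$, with a nonzero jump across $\{z_1=0\}$.

Comparing distances shows that, for $z,y\in U$ and $z'\in U'$,

$$
k(z,y)=\Psi(z)-\phi(|z-y|),\qquad k(z,z')=0,\qquad k(z',y)=a\bigl(\phi_+(z')-\phi(|z'-y|)\bigr).
$$

**Step 2 (A negative direction).** Take probability densities $\chi\in C_c^\infty(U)$ and $\chi'\in C_c^\infty(U')$. Put $\mu_0=\chi-\chi'$ and $\Phi=\phi(|\cdot|)$. For $\nu\in C_c^\infty(U)$ with $\int\nu=0$, Step 1 gives

$$
\mathcal E(\mu_0+s\nu,\mu_0+s\nu)=\mathcal E(\mu_0,\mu_0)+s\int(\Psi+S)\,\nu-s^2\int(\Phi*\nu)\,\nu ,
$$

where $S=\Phi*(a\chi'-2\chi)$ is smooth.

In the last integral we may multiply $\Phi$ by a smooth cutoff equal to $1$ on $B(0,1)$. The Fourier transform of the product is $O((1+|\xi|)^{-d-r})$. Since $d+r\ge3$, that integral is at most $C\|\nu\|_{H^{-3/2}}^2$ in absolute value.

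Suppose the quadratic in $s$ is nonnegative for all $s$ and $\nu$. Its discriminant then gives

$$
\Bigl|\int(\Psi+S)\,\nu\Bigr|\le C\|\nu\|_{H^{-3/2}}.
$$

Taking $\nu=\partial_1\zeta$ with $\zeta\in C_c^\infty(U)$ gives $|\int\zeta\,\partial_1(\Psi+S)|\le C\|\zeta\|_{H^{-1/2}}$. By duality, $\partial_1\Psi\in H^{1/2}_{\rm loc}(U)$. This is impossible, because a jump across a hyperplane has infinite $H^{1/2}$ seminorm. Hence some $\mu\in C_c^\infty(\Omega)$ has $\int\mu=0$ and $\mathcal E(\mu,\mu)<0$.

**Step 3 (Passing to densities).** By (5) and dominated convergence, $\mathcal E_q(\mu,\mu)$ is the expectation of a bounded continuous function of the rivals. It is therefore weakly continuous in $q$.

Choose a density $p^*$ on $\Omega$, bounded above and away from zero, and weakly close enough to $q^\circ$ that $\mathcal E_{p^*}(\mu,\mu)<0$. Then $q_\theta=p^*+\theta\mu$ is a density for small $\theta$. By (4), its expected gradient is

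$$
K\theta\,\mathcal E_{q_\theta}(\mu,\mu)=K\theta\,\mathcal E_{p^*}(\mu,\mu)+o(\theta).\qquad∎
$$

### A.2 Details about Thm. 1

From here on, $\phi'(t)=t^{1-d}$. We write $\nu_{\rm ac}$ for the density of the absolutely continuous part of a measure $\nu$.

**Locality of the Laplacian [1, Thm. 1.1].** *If $V\in L^1_{\rm loc}(\mathbb R^d)$ and $\Delta V$ is a locally finite signed measure, then $(\Delta V)_{\rm ac}=0$ almost everywhere on $\{\nabla V=0\}$.*

**Theorem 1 (restated).** *For any probability measure $p^*$ and any density $q$, we have $G_q=0$ $q$-almost everywhere exactly when $q=p^*$.*

*Proof.* If $q=p^*$, then (3) vanishes. For the converse, let $q$ be stationary and put $\mu=q-p^*$. Step 1 computes $\operatorname{div}G_q$. Step 2 shows that $\mu^+$ is invariant under a Markov kernel, and Step 3 shows that it must vanish.

**Step 1 (Selection as a walk on spheres).** For $0<\rho<\infty$, let

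$$
\Gamma_{z,\rho}(y)=\bigl(\phi(\rho)-\phi(|y-z|)\bigr)_+ .
$$

Let $u_{z,\rho}$ be the uniform probability measure on $\partial B(z,\rho)$. Then $\Gamma_{z,\rho}\in W^{1,1}(\mathbb R^d)$ and

$$
\nabla\Gamma_{z,\rho}(y)=-\frac{y-z}{|y-z|^d}\,\mathbf 1\{|y-z|<\rho\},\qquad
-\Delta\Gamma_{z,\rho}=\sigma_d(\delta_z-u_{z,\rho}). \tag{10}
$$

Since $q$ has no atoms, $0<R(z)<\infty$ almost surely for each $z$. Define the Markov kernel $P(z,\cdot)=\mathbb E\,u_{z,R(z)}$. By (3),

$$
G_q=\int\mathbb E\,\nabla\Gamma_{z,R(z)}\ \mu(dz).
$$

The integral of $|y-z|^{1-d}$ over any bounded set of $y$ is bounded uniformly in $z$. So $G_q\in L^1_{\rm loc}$, and Fubini's theorem applies against test functions. It follows that $G_q$ is curl-free, hence equal to $\nabla V$ for some $V\in W^{1,1}_{\rm loc}(\mathbb R^d)$. By (10),

$$
-\Delta V=\sigma_d(\mu-\mu P).
$$

**Step 2 (The excess mass is invariant).** The measure $\mu^+$ has density $(q-p^*_{\rm ac})_+$. The set $E=\{q>p^*_{\rm ac}\}$ lies in $\{q>0\}$, so $\nabla V=0$ Lebesgue-almost everywhere on $E$. By locality of the Laplacian, almost everywhere on $E$,

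$$
q-p^*_{\rm ac}=(\mu P)_{\rm ac}\le(\mu^+P)_{\rm ac}.
$$

Thus $\mu^+\le\mu^+P$ as measures. Both have the same finite mass, so $\mu^+=\mu^+P$.

**Step 3 (There is no invariant probability measure).** Suppose $\mu^+\ne0$. Draw $Z_0$ from its normalization, and set $Z_1=Z_0+R(Z_0)\,\omega$, using independent rivals and an independent uniform unit vector $\omega$. By Step 2, $Z_1$ has the same law as $Z_0$.

Let $\psi(z)=\frac12\log(1+|z|^2)$. Then

$$
\Delta\psi=\frac{d+(d-2)|z|^2}{(1+|z|^2)^2}>0 .
$$

Hence $D=\psi(Z_1)-\psi(Z_0)$ has strictly positive conditional mean given $Z_0$ and $R(Z_0)$.

Let $\alpha$ be the angle between $Z_0$ and $\omega$. Since $|Z_1|\ge|Z_0|\sin\alpha$, we have $D\ge\log\sin\alpha$. This lower bound is integrable for $d\ge2$, so $\mathbb ED\in(0,\infty]$.

On the other hand, put

$$
D_M=\min(\psi(Z_1),M)-\min(\psi(Z_0),M).
$$

Then $\mathbb ED_M=0$, $D_M\ge\log\sin\alpha$, and $D_M\to D$ as $M\to\infty$. Fatou's lemma gives $\mathbb ED\le0$, a contradiction.

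So $\mu^+=0$. Since $\mu$ has total mass zero, $q=p^*$. ∎

### A.3 Details about Thm. 2

**Theorem 2 (restated, with its version for fixed rivals).** *For every 1-Lipschitz $R:\mathbb R^d\to[0,\infty)$ and every compactly supported $\mu\in L^2$,*

$$
\iint\bigl(\phi(R(x))-\phi(|x-y|)\bigr)_+\,\mu(x)\mu(y)\,dx\,dy\ \ge\ \frac{d-1}{\sigma_d}\int_{\mathbb R^d}\int_0^{R(x)}\frac{\mu(B(x,t))^2}{t^{2d-1}}\,dt\,dx. \tag{11}
$$

*Consequently, (7) and (8) hold.*

*Proof.* Step 1 derives a wave equation, and Step 2 integrates its energy. Step 3 averages over the rivals, and Step 4 passes to the norm $\|\cdot\|_\tau$. In Steps 1 and 2, we take $\mu\in C_c^\infty$ and $R$ bounded.

**Step 1 (A damped wave equation).** Define

$$
H(x,t)=\int\Gamma_{x,t}(y)\,\mu(y)\,dy=t^2\int\Gamma_{0,1}(y)\,\mu(x+ty)\,dy .
$$

The second expression shows that $H$ is smooth on $\mathbb R^d\times[0,\infty)$, and that $H$, $H_t$ and $\nabla H$ vanish at $t=0$. Here $\nabla$ and $\Delta$ act on $x$. Also, $H(x,t)=0$ when $x$ is farther than $t$ from the support of $\mu$. The left side of (11) is $\int\mu(x)H(x,R(x))\,dx$.

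Let $M(x,t)$ be the mean of $\mu$ on $\partial B(x,t)$. Differentiating in $t$ gives

$$
H_t=t^{1-d}\mu(B(x,t)),\qquad t^{1-d}\,\partial_t\bigl(t^{d-1}H_t\bigr)=\sigma_dM .
$$

Since $H(\cdot,t)=\Gamma_{0,t}*\mu$, (10) gives $-\Delta H=\sigma_d(\mu-M)$. Adding the last two identities,

$$
H_{tt}+\frac{d-1}{t}H_t-\Delta H=\sigma_d\,\mu(x). \tag{12}
$$

**Step 2 (Energy below the graph of $R$).** Put $F=\frac12(H_t^2+|\nabla H|^2)$ and $J=H_t\nabla H$. Multiplying (12) by $H_t$ gives

$$
\sigma_d\,\mu H_t=\partial_tF-\operatorname{div}J+\frac{d-1}{t}H_t^2 . \tag{13}
$$

The vector field $x\mapsto\int_0^{R(x)}J(x,t)\,dt$ is Lipschitz and compactly supported, so its divergence integrates to zero. Almost everywhere, this divergence is

$$
\int_0^{R(x)}\operatorname{div}J\,dt+J(x,R(x))\cdot\nabla R(x).
$$

Integrating (13) over $0<t<R(x)$ and then over $x$ therefore gives

$$
\sigma_d\int\mu(x)H(x,R(x))\,dx=\int\bigl(F+J\cdot\nabla R\bigr)\big|_{t=R(x)}\,dx+(d-1)\int\!\!\int_0^{R(x)}\frac{H_t^2}{t}\,dt\,dx .
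$$

The first integrand on the right is nonnegative, because $|\nabla R|\le1$ and

$$
F+J\cdot\nabla R=\tfrac12|\nabla H+H_t\nabla R|^2+\tfrac12\bigl(1-|\nabla R|^2\bigr)H_t^2 .
$$

Since $H_t^2/t=t^{1-2d}\mu(B(x,t))^2$, this proves (11) for smooth $\mu$ and bounded $R$.

**Step 3 (Approximation and averaging).** For unbounded $R$, apply the result to $\min(R,T)$ and let $T\to\infty$. The left side is eventually constant, and the right side converges monotonically.

For $\mu\in L^2$, mollify. The left side converges, because on bounded sets its kernel is dominated by an integrable function of $x-y$. The mass of every ball converges, so Fatou's lemma applies on the right. This proves (11).

The distance to the nearest rival is 1-Lipschitz. Taking the expectation of (11) over the rivals gives (7).

**Step 4 (The norm bound).** Let $b_t$ be the uniform density on $B(0,t)$, so that $\mu(B(x,t))=(\sigma_dt^d/d)\,(\mu*b_t)(x)$. If $q(B(x,t))\le1/K$, then $w_q(x,t)\ge(1-1/K)^{K-1}\ge1/e$. Hence (7) implies

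$$
\mathcal E_q(\mu,\mu)\ge8c_d\int_0^\infty t\int(\mu*b_t)(x)^2\ \mathbf 1\{q(B(x,t))\le1/K\}\,dx\,dt. \tag{14}
$$

If $q\le L$, the indicator equals $1$ for all $t\le\tau$. From $\cos u\ge1-u^2/2$ we get $\hat b_t(\xi)\ge1/2$ when $t|\xi|\le1$. Therefore

$$
\int_0^\tau t\,\hat b_t(\xi)^2\,dt\ \ge\ \frac{\min(\tau,|\xi|^{-1})^2}{8}\ \ge\ \frac1{8(\tau^{-2}+|\xi|^2)} .
$$

Plancherel's theorem now gives (8). ∎

### A.4 Details about Thm. 3

**Theorem 3 (restated).** *The flow (9) exists uniquely for all time, $\mathrm{KL}_s:=\mathrm{KL}(p^*\|q_s)$ is nonincreasing, $W_1(q_s,p^*)\to0$, and $\int_0^\infty W_1(q_s,p^*)^4ds\le C_{d,\Lambda}L^{2/d}K^{2/d-1}\mathrm{KL}_0$.*

*Proof.* Step 1 constructs the flow. Step 2 bounds the dissipation from below, and Step 3 proves convergence. Write

$$
E_s=\mathcal E_{q_s}(q_s-p^*,q_s-p^*)=\int V_{q_s}(q_s-p^*),
$$

which is nonnegative by Thm. 2.

**Step 1 (Existence and dissipation).** Solutions of (9) are exactly the curves $q_s=q_0e^{f_s}/\int q_0e^{f_s}$ with $\partial_sf_s=-KV_{q_s}$ and $f_0=0$.

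We have $|w_q-w_{q'}|\le(K-1)\|q-q'\|_1$. Then (2) and (5) give

$$
\|V_q-V_{q'}\|_\infty\le A\|q-q'\|_\infty+(K-1)A\,\|q-q'\|_1\,\|q-p^*\|_\infty .
$$

The equation for $f$ is thus Lipschitz on bounded subsets of $L^\infty(\Omega)$. It has a unique solution, which continues as long as $f_s$ stays bounded. Along it,

$$
\frac{d}{ds}\mathrm{KL}_s=K\int V_{q_s}(p^*-q_s)=-KE_s,\qquad\text{so}\qquad K\int_0^sE_u\,du\le\mathrm{KL}_0. \tag{15}
$$

By (5) and $p^*\le L$, we have $V_q\ge-AL$ and $\int V_q\,p^*\le AL$. Hence $\int V_{q_s}q_s\le E_s+AL$, and

$$
\partial_sq_s\le K(E_s+2AL)\,q_s. \tag{16}
$$

With (15), this gives $\|q_s\|_\infty\le\|q_0\|_\infty\exp(\mathrm{KL}_0+2KALs)$. So $V_{q_s}$ and $f_s$ are bounded on finite intervals, and the solution is global.

**Step 2 (A lower bound that needs no bound on $q$).** Fix $q=q_s$, and put $\mu=q-p^*$ and $W=W_1(q,p^*)\le\Lambda$. Since $L|\Omega|\ge1$, we have $\tau\le\Lambda/2$.

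Let $t\le\tau$. Wherever $(\mu*b_t)(x)<0$,

$$
q(B(x,t))<p^*(B(x,t))\le1/K,
$$

so the indicator in (14) equals $1$.

Let $\delta_t=\int(\mu*b_t)_-$, the total variation distance between $q*b_t$ and $p^*\!*b_t$. Both densities live in a ball of diameter $2\Lambda$. By (14) and the Cauchy–Schwarz inequality,

$$
E_s\ge\frac{8c_d}{2^d|\Omega|}\int_0^\tau t\,\delta_t^2\,dt .
$$

Convolution with $b_t$ moves mass by at most $t$, so $W\le2t+2\Lambda\delta_t$. The number $t_0=W\tau/(4\Lambda)$ is at most $\min(\tau,W/4)$. For $t\le t_0$ we therefore have $\delta_t\ge W/(4\Lambda)$. Integrating over $[0,t_0]$ gives

$$
E_s\ge c_{d,\Lambda}\,\tau^2\,W^4 .
$$

Since $\tau^2=(d/(\sigma_dKL))^{2/d}$, (15) yields the stated integral bound.

**Step 3 (Convergence).** Mass is conserved, so (16) gives

$$
\|\partial_sq_s\|_1=2\int(\partial_sq_s)_+\le2K(E_s+2AL).
$$

Since $E_s$ is integrable on $[0,\infty)$, the curve $q_s$ is uniformly continuous in $L^1$. Then $W_1(q_s,p^*)^4$ is uniformly continuous and integrable, so it tends to zero. ∎

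### A.5 Details about Thm. 4

**Theorem 4 (restated).** *For small $\epsilon\ge0$ and the stated step sizes, $\theta_n\to\theta^*$ almost surely for a mixture. For a generator, the failure probability is at most $C(|\theta_0-\theta^*|^\beta+\sum\eta_n^\beta)$.*

*Proof.* Step 1 computes the mean and a moment of the update. Step 2 shows that the mean update points toward $\theta^*$, and Step 3 builds a supermartingale. A superscript $\epsilon$ marks objects built from $\phi^\epsilon$. We take $\epsilon\le\Lambda$, and all constants are independent of $\epsilon$.

**Step 1 (Mean and moments).** Put $v=\theta-\theta^*$ and $T_\theta v=v\cdot\nabla_\theta q_\theta$. We claim that

$$
\langle\mathbb E\hat g,v\rangle=K\,\mathcal E^\epsilon_{q_\theta}(q_\theta-p^*,\,T_\theta v). \tag{17}
$$

For a mixture, $\mathbb E\hat g_j$ is $K\int V^\epsilon_{q_\theta}\nu_j$ plus a constant independent of $j$. Since $\sum_jv_j=0$, (17) follows.

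For a generator, fix $V=V^\epsilon_{q_\theta}$. The kernel in (3) is continuous off the diagonal and at most $|y-z|^{1-d}$ in norm, and $p^*-q_\theta$ is bounded with compact support. So $V$ is $C^1$ with bounded gradient. Conditioning on the noise of one candidate gives

$$
\mathbb E\hat g=K\,\mathbb E\bigl[\partial_\theta g_\theta(u)^{\top}\nabla V(g_\theta(u))\bigr]=K\,\nabla_{\theta'}\!\int V q_{\theta'}\,\Big|_{\theta'=\theta},
$$

which again gives (17).

On $(0,\Lambda]$, both $|\phi^\epsilon(t)|$ and $(\phi^\epsilon)'(t)$ are at most $Ct^{1-d}$. Each candidate is independent of both targets and has density at most $L$. Since $\beta(d-1)<d$, it follows that $\sup_\theta\mathbb E|\hat g|^\beta<\infty$.

**Step 2 (The mean update points toward $\theta^*$).** By (2),

$$
0\le k_q(z,y)-k_q^\epsilon(z,y)\le\Gamma_{z,\epsilon}(y),\qquad \|\Gamma_{0,\epsilon}\|_1=\frac{\sigma_d\epsilon^2}{2d}.
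$$

Young's inequality and (8) then give

$$
\mathcal E^\epsilon_{q_\theta}(\mu,\mu)\ge c_d\|\mu\|_\tau^2-\frac{\sigma_d\epsilon^2}{2d}\|\mu\|_2^2 .
$$

By linear independence, $\|T_{\theta^*}v\|_\tau$ and $\|T_{\theta^*}v\|_2$ are norms on the finite-dimensional space of vectors $v$. So there are $\epsilon_0,\lambda>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\theta$,

$$
K\,\mathcal E^\epsilon_{q_\theta}(T_{\theta^*}v,T_{\theta^*}v)\ge2\lambda|v|^2 .
$$

For a mixture, both arguments in (17) equal $T_{\theta^*}v$. For a generator, both equal $T_{\theta^*}v+o(|v|)$ in $L^2$, and the forms are uniformly bounded by (5). In either case there is $\rho>0$ with

$$
\langle\mathbb E\hat g,v\rangle\ge\lambda|v|^2\qquad\text{whenever }|v|\le\rho. \tag{18}
$$

For a mixture we take $\rho=2$, which covers the whole simplex.

**Step 3 (A supermartingale).** Since $1<\beta<2$, the gradient of $|a|^\beta$ is Hölder continuous with exponent $\beta-1$. Hence

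$$
|a+b|^\beta\le|a|^\beta+\beta|a|^{\beta-2}\langle a,b\rangle+C_\beta|b|^\beta,
$$

with the middle term read as zero at $a=0$.

Let $v_n=\theta_n-\theta^*$, and let $N$ be the first $n$ with $|v_n|>\rho$. Projection onto $\Theta$ does not increase the distance to $\theta^*$. By (18) and the moment bound, there is $C'$ such that

$$
X_n=|v_{\min(n,N)}|^\beta+C'\sum_{k\ge n}\eta_k^\beta
$$

satisfies

$$
\mathbb E[X_{n+1}\mid\theta_0,\dots,\theta_n]\le X_n-\beta\lambda\,\eta_n|v_n|^\beta\,\mathbf 1\{n<N\}.
$$

Thus $X_n$ is a nonnegative supermartingale. Almost surely it converges and $\sum_{n<N}\eta_n|v_n|^\beta<\infty$. On $\{N=\infty\}$, the sequence $|v_n|$ therefore converges, and its limit is zero because $\sum\eta_n=\infty$.

For a mixture, $N=\infty$ always. For a generator, the maximal inequality gives $\Pr[N<\infty]\le X_0/\rho^\beta$, which is the stated bound. ∎

## B. Limitations and future work

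Global convergence is proved for natural-gradient training and for mixture weights. For generators, we prove only local convergence, and it requires a well-specified model with no redundant parameters. Global convergence of the flow that transports samples along $-G_q$ remains open.

Thm. 1 allows singular data but requires the model to have a density. It also does not exclude stationary parameters caused by limited model capacity. We do not settle the powers $2-d<r<3-d$, and Prop. 1 does not cover $K=2$.

The unclipped gradient is heavy-tailed, and our constants depend on the dimension. This paper contains no experiments, so the practical value of the harmonic cost, and the best level of clipping, remain to be tested.
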